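\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Clearing Time of Target Class Classification with a Bounded Number of Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Clearing Time of Target Class Classification}
\institute{}
\maketitle

\begin{abstract}
In target class classification a classifier attaches an action to each class, and the action moves the objects of that class to a new class. Suppose that several classifiers are available and that each stage applies one of them to the whole population. The number of stages needed to bring all objects to the target class is then the reset threshold of an automaton with a sink. For $n$ non-target classes, Rystsov's bound $n(n+1)/2$ of 1997 is attained with $n$ classifiers, and no asymptotically smaller bound has been known even for two. We prove that for every fixed number of classifiers, $0.49n^2$ stages suffice when $n$ is large. The bound comes from a structural property: the clearing time can be quadratic only if a linear number of classes can be emptied in $o(n^2)$ stages. The quantitative form of this property is optimal up to a logarithmic factor.
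\end{abstract}

\section{Introduction}

This paper concerns Target Class Classification ({\bf TCC}) in the form studied by Aslanyan and Sahakyan [2]. An object belongs to one of finitely many classes. A classifier attaches an action to each class, the action moves the object to a new class, and the aim is to end in one distinguished target class. The paper [2] describes the transition graph of one classifier, and of a family of classifiers such as the treatment policies of several hospitals. It asks whether the members of such a family can be combined into one optimal strategy.

If every class may follow a classifier of its own, a shortest-path tree gives the answer. We consider the case where the classifiers must be used as they are: at each stage one of them is selected and applied to the whole population. The graph then shows whether all objects can be brought to the target. How long this takes is a harder question, because a stage that helps one object may set back the others.

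The question has an exact counterpart in automata theory. A family of $m$ classifiers is a deterministic automaton with $m$ letters and a sink, and a successful schedule is a reset word [14]. It is also a zero product of the $m$ transition matrices restricted to the non-target classes [13]. A looser association is with population control [4,7], where transitions are nondeterministic or random and the main question is whether control is possible at all.

Let $n$ be the number of non-target classes. Rystsov [12] showed that $n(n+1)/2$ stages always suffice, and that they can be necessary when $m=n$. For fixed $m$ the published lower bounds have the form $n^2/4+O(n)$ [1,3,10,11]. No better upper bound for fixed $m$ is recorded in the survey [14]. Ryzhikov [13] singles out the lack of a significant improvement even for $m=2$, and conjectures the bound $7n^2/16+O(n)$ in that case. He also asks which properties of an automaton make the process slow.

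We prove two results for every fixed $m$. First, $0.49n^2$ stages suffice for all large $n$. Thus Rystsov's bound is not asymptotically tight for any fixed alphabet, and the gap does not shrink as the alphabet is enlarged. Second, if short schedules cannot empty more than $hn$ classes, then $O(h\log(1/h))\,n^2$ stages suffice. The first result falls short of the conjectured constant $7/16$. The second is optimal apart from the logarithm.

Rystsov's argument serves one class at a time. We construct a random schedule in which many marked objects share most stages. Two ideas are borrowed. Stationarity of a Poisson law is checked by balancing inflow and outflow, as for product-form networks [9]. A truncation error is repaired on a hierarchy of larger and rarer samples, in the spirit of multilevel Monte Carlo [6]. The main difficulty is that classifiers merge classes, so the natural Poisson law is not preserved.

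Section 2 defines the problem and lists the supporting statements $P1$--$P5$. Section 3 recalls the known bounds $T1$ and $T2$. It then proves Theorem 1, on the rate at which classes can be emptied, and derives the two results above as Theorem 2.

\section{{\bf TCC} schedules and the related technique}

\subsection{The problem}

A \emph{model} consists of a set $Q$ of $n$ classes, a further target class $v_0$, and classifiers $A_1,\ldots,A_m$. Each classifier is a map of $Q\cup\{v_0\}$ to itself that fixes $v_0$. The union of their transition graphs is the $mcTCC$ graph of [2]. We always assume that the model is \emph{valid}, that is, $v_0$ can be reached from every vertex of this graph.

A schedule is a word $w$ over the classifiers. Its length is $|w|$, and it takes class $v$ to class $vw$. For $T\subseteq Q$ put
\[
Tw=\{vw: v\in T\}\setminus\{v_0\}.
\]
The \emph{rank} of $w$ is $|Qw|$. The \emph{clearing time} of the model is the least length of a word of rank $0$. Its maximum over all valid models is denoted by $L(n,m)$. In automata terms, $L(n,m)$ is the largest reset threshold of a synchronizing automaton with $m$ letters and $n+1$ states, one of which is a sink.

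\subsection{Definitions and properties}

A word $w$ \emph{isolates} $v\in Q$ if $vw\ne v_0$ and $v'w\ne vw$ for all $v'\neq v$.

{\bf P1.} For nonempty $T\subseteq Q$ there is a word $w$ with $|Tw|<|T|$ and $|w|\le n-|T|+1$. Indeed, take a shortest path from $T$ to $v_0$.

{\bf P2.} A word $w$ isolates at least $2|Qw|-n$ classes, since every class of $Qw$ that is not the image of an isolated class has at least two preimages. If $w$ isolates $v$, so does every prefix of $w$. If $w$ isolates $v$ and $w'$ isolates $vw$, then $ww'$ isolates $v$.

We also use standard facts of probability; see [5,8] for the inequalities.

{\bf P3.} Given the sum of independent Poisson counts, its units are distributed among the counts independently, in proportion to the means. If $\xi$ is Poisson with mean $p$, the law of $\xi+1$ has density $k\mapsto k/p$ with respect to the law of $\xi$.

{\bf P4.} Let $X$ be a sum of independent variables with values in $[0,1/K]$, or a combination of independent Poisson variables with coefficients in $[0,1/K]$. Then
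\[
\Pr(X\le y)\le \exp\Bigl(-\frac{K(\E X-y)^2}{2\,\E X}\Bigr)\qquad (0\le y<\E X).
\]
If $\E X\le1$, then also $\Pr(X\ge y)\le e^{-Ky/6}$ for $y\ge2$.

{\bf P5.} The average of $J$ independent variables with values in $[0,1]$ falls below its mean by more than $\theta$ with probability at most $e^{-2\theta^2J}$.

We write $y_+=\max(y,0)$ and $\log=\log_2$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$.

\section{$TCC$ Clearing Time Properties}

The known bounds are as follows.

{\bf T1.} [12] $L(n,m)\le n(n+1)/2$, with equality for $m\ge n$. The upper bound follows from $P1$.

{\bf T2.} [1,3,10] $L(n,2)\ge n^2/4-O(n)$.

We first apply a word $u$ that empties all the classes that can be emptied cheaply. The next theorem bounds the cost of emptying further classes in terms of the fraction that $u$ has emptied.

\begin{theorem}\label{rate}
Fix $m$ and $0<\varepsilon\le1/16$. The following holds for every valid model with $n$ sufficiently large. Let the word $u$ minimize $|Qu|+|u|/(\varepsilon n)$, and suppose that $|Qu|=(1-h)n$ with $h\le1/2$. Then for every $T\subseteq Q$ with $|T|=yn>2\varepsilon n$ there is a word $w$ such that $|Tw|<|T|$ and
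\[
\frac{|w|}{|T|-|Tw|}\le\frac{2h(1-h)+8\varepsilon}{y-2\varepsilon}\,n .
\]
\end{theorem}

Here is the plan. We plant marks on random objects and lead the marks to $v_0$. They are observed only on a set $R$ of about $(1-2h)n$ classes. Passages outside $R$ are paid for by each mark separately. Short passages within $R$ are shared, and cost little in total. To keep the observed marks in equilibrium, we create fictitious marks when a class of $R$ is left vacant. Points $\alpha)$--$\delta)$ construct this process. Points $\epsilon)$ and $\zeta)$ show that few fictitious marks are needed when many copies of it take turns. Hence most planted marks reach the target, which gives the theorem in point $\eta)$.

\begin{proof}
All asymptotic statements are for $n\to\infty$ and are uniform over the models. Comparing $u$ with the empty word and with $wu$ gives
\begin{equation}\label{stab}
|u|\le\varepsilon n^2,\qquad |Qu\setminus Qwu|\le\frac{|w|}{\varepsilon n}\quad\text{for every word } w .
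\end{equation}

Put $\ell=\lceil1/\varepsilon\rceil$. Call a word \emph{short} if its length is between $1$ and $\ell$, and let $M$ be the number of short words. Put $b=\varepsilon/(3M\ell)$ and $b_i=8^{-5i}b$. Choose a constant $K\ge1$ with $\exp(-2^{i-4}Kb^2)\le b_i$ for all $i\ge1$. Finally put
\begin{gather*}
K_i=8^iK,\qquad \theta=\frac{\varepsilon^3}{8},\qquad \kappa=\frac{\theta\varepsilon^2}{288K},\\
\sigma=\kappa n,\qquad e_i=\frac{8^{4i}}{6\sigma},\qquad I=\lceil2\log\log n\rceil .
\end{gather*}

\medskip\noindent
$\alpha)$ \emph{Routes.} Fix an in-branching of the $mcTCC$ graph rooted at $v_0$, with each arc labelled by a classifier that performs it. The path from $v$ to $v_0$ in this tree is the \emph{route} of $v$.

Let $R\subseteq Q$ be any set, called the \emph{control set}. For $v\in Q$, let $v^*$ be the first vertex after $v$ on its route that lies in $R\cup\{v_0\}$. The part of the route from $v$ to $v^*$ is the \emph{link} of $v$, and $x(v)$ is the word along it. Let $c(z)$ be the number of classes $v\ne z$ whose route contains $z$, divided by $n$. Then $c(v_0)=1$, and for $z\in R\cup\{v_0\}$,
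\begin{equation}\label{flow}
c(z)=\sum_{v\in R,\ v^*=z}c(v)+\frac1n\,|\{v\in Q: v^*=z\}| .
\end{equation}

For each $z\in R$, among the classes $v\in R$ with $v^*=z$ (if any), declare one with the largest $c(v)$ to be \emph{heavy}. A class $v\in R$ is \emph{free} if it is heavy and $x(v)$ is short. The other classes of $R$ are \emph{paid}. For a short word $x$, let $R_x$ be the set of free classes with $x(v)=x$. The map $v\mapsto v^*$ is an injection of $R_x$ into $R$.

Define
\[
C(R)=\frac1n\sum_{v\in Q}|x(v)|+\sum_{v\text{ paid}}c(v)|x(v)| .
\]
This is the average, over all routes, of the total length of the first link and the later paid links. So $C(R)\le n$. With $F=|Q\setminus R|$ we also have
\begin{equation}\label{cost}
C(R)\le F-\frac{F^2}{2n}+\varepsilon n+\log n+2 .
\end{equation}
To see this, note that the length of a link is one more than the number of its interior vertices, and these lie outside $R$. A route has at most $\varepsilon n$ links longer than $\ell$. Apart from its first and last link, it has at most $\log n$ links starting at a class that is not heavy, since $c$ at least doubles along each of them. It remains to count the vertices of $Q\setminus R$ on the routes, omitting the starting vertices. Order $Q\setminus R$ by depth in the tree. Its classes contribute at most $0,1,\ldots,F-1$, and each class of $R$ contributes at most $F$. The total is at most $Fn-F^2/2$.

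\medskip\noindent
$\beta)$ \emph{Registers.} A \emph{register} with control set $R$ has layers $0,\ldots,I$. In each layer, each class of $Q$ holds at most one \emph{cell}. A cell contains a finite number of \emph{marks}, possibly none. The cells of a layer are ordered by priority. There are two operations.
\begin{itemize}
\item \emph{Applying a word $w$.} The cell at $v$ moves to $vw$. Cells that reach $v_0$ are removed, and their marks are \emph{delivered}. If several cells of one layer arrive at the same class, only the one of highest priority is kept. The others are discarded with their marks.
\item \emph{Inspecting layer $i$.} Every class of $R$ that has no cell in this layer receives one. We call this a \emph{birth}. The new cell contains an independent Poisson number of marks with mean $(K_i-K_{i-1})/n$, where $K_{-1}=0$. The cells on $R$ then get priority over all other cells of the layer, and their counts are revealed. Among themselves they are ranked by a fixed order of $R$.
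\end{itemize}
If $v$ holds a cell and $vw\ne v_0$, then $vw$ holds a cell after $w$ is applied. Hence \emph{the trajectory of an object contains at most one birth of a given layer of a given register}.

An \emph{observer} is any adaptive randomized procedure that uses these operations. Between an inspection and the next word it may also change the counts and the mutual priorities of the cells just revealed. Two measures on the states of a register are \emph{equivalent} if every observer obtains the same law of observations from both. We use the following rule.

\smallskip
$(*)$ Suppose that, conditionally on everything else, some cells have independent Poisson counts with the means of their layers. Suppose also that they have lower priority than all the other cells in their layers. Then deleting them gives an equivalent measure.
\smallskip

Indeed, such a cell never displaces one of the other cells, or a cell inspected later. It can first be seen only at a class where a birth would otherwise take place. Its count is then a new Poisson variable with the right mean, as it would be after a birth.

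Let $\xi_i(v)$ be the total number of marks at $v\in R$ in layers $0,\ldots,i$. Let $\pi$ be the law obtained by inspecting the empty register. Under $\pi$, for each $i$, the $\xi_i(v)$ are independent Poisson variables with mean $K_i/n$. In points $\gamma)$ and $\delta)$ the symbol $\E$ refers to $\pi$.

To \emph{redraw} layers $0,\ldots,i$ means to redistribute their marks on $R$ among these layers, by the conditional law of $\pi$ given $\xi_i$. A redraw \emph{with bias} $\varphi$ uses this law with density proportional to $\varphi$. A redraw never changes the class of a mark.

\medskip\noindent
$\gamma)$ \emph{Blocks.} For a short word $x$ put
\[
X_i^x=\frac1{K_i}\sum_{v\in R_x}c(v)\xi_i(v),\qquad \mu^x=\E X_i^x\le1 .
\]
We would like to apply $x$ with weight $b+X_0^x-\mu^x$, whose mean is only $b$. This weight can be negative, and the higher layers serve to make up the shortage. Define
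\[
\rho_0^x=b+X_0^x-\mu^x,\qquad s_i^x=(-\rho_i^x)_+,\qquad \rho_i^x=b_i-\E[s_{i-1}^x\mid\xi_i]\quad(i\ge1).
\]
Both $\rho_i^x$ and $s_i^x$ depend only on the values $\xi_i(v)$, $v\in R_x$. Let $\bar\rho_i^x$ and $\bar s_i^x$ be the same functions of the values $\xi_i(v^*)$, $v\in R_x$.

Omitting the superscript, we claim that
\begin{equation}\label{short}
s_i\le(\mu-2^{-i}b-X_i)_+ .
\end{equation}
For $i=0$ this is an equality. For $i\ge1$ put $a=2^{-i}b$ and $z=\min(\mu-a,X_i)\le1$. By induction,
\[
s_{i-1}\le(\mu-2a-X_{i-1})_+\le(\mu-a-X_i)_++(z-a-X_{i-1})_+ .
\]
The last term is at most $1$, and it vanishes if $z\le a$. Let $z>a$. Given $\xi_i$, the variable $X_{i-1}$ is a sum of independent terms in $[0,1/K_{i-1}]$ with mean $X_i\ge z$, by $P3$. Since $(X_i-z+a)^2/X_i\ge a^2/z\ge a^2$, statement $P4$ shows that the last term is nonzero with probability at most $\exp(-K_{i-1}a^2/2)\le b_i$. Thus $\E[s_{i-1}\mid\xi_i]\le(\mu-a-X_i)_++b_i$, which proves (\ref{short}).

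A \emph{block} is a random sequence of moves, each made at some \emph{level} $i\in\{0,\ldots,I\}$. At level $i$ the layers $0,\ldots,i$ have just been inspected. The moves and their weights are as follows.
\begin{itemize}
\item \emph{Free move}, for each short $x$, with weight $(\rho_i^x)_+$. Give the cells on $R_x$ top priority in layers $0,\ldots,i$, apply $x$, and inspect these layers.
\item \emph{Ascent}, if $i<I$, with weight $\sum_x\bar s_i^x$. Inspect and redraw layers $0,\ldots,i+1$, and go to level $i+1$.
\item \emph{Descent}, if $i>0$, with weight $\sum_x\E[s_{i-1}^x\mid\xi_i]$. Redraw layers $0,\ldots,i$ with bias $\sum_xs_{i-1}^x$, and go to level $i-1$.
\end{itemize}
At level $0$ there are three more kinds of moves.
\begin{itemize}
\item \emph{Paid move}, for each paid $v$, with weight $c(v)\xi_0(v)/K$. Give the cell at $v$ top priority in layer $0$, apply $x(v)$, and inspect layer $0$.
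\item \emph{Planting}, for each $v\in Q$, with weight $1/n^2$. Apply $x(v)$, inspect layer $0$, and add one mark to its cell at $v^*$. If $v^*=v_0$, the new mark is delivered at once.
\item \emph{Idle move}, with weight $1$.
\end{itemize}
Let $\omega_i$ be the total weight at level $i$. Since $\rho_+=\rho+s$,
\begin{align}
\omega_0&=1+\frac1n+\frac1K\sum_{v\in R}c(v)\xi_0(v)+\sum_x(b-\mu^x+s_0^x+\bar s_0^x),\label{w0}\\
\omega_i&=\sum_x(b_i+s_i^x+\bar s_i^x)\quad(0<i<I),\qquad \omega_I=\sum_x(b_I+s_I^x).\label{wi}
\end{align}

Call $\xi_I$ \emph{good} if all $s_I^x$ and $\bar s_I^x$ vanish and $\sum_vc(v)\xi_I(v)\le2K_I$. By (\ref{short}), $P4$ and $2^I\ge\log^2n$, this fails with negligible probability. Iterating $\E[s_{k-1}\mid\xi_k]\le b_k+s_k$ gives $\E[s_i\mid\xi_I]\le\sum_{k>i}b_k\le b_i$ for good $\xi_I$, and likewise for $\bar s_i$. So for good $\xi_I$ we have $\E[\omega_0\mid\xi_I]\le4$ and $\E[\omega_i\mid\xi_I]\le3Mb_i$ for $i\ge1$, whence
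\[
\Psi:=\sigma\sum_{i=0}^Ie_i\,\E[\omega_i\mid\xi_I]\le1 .
\]
By $P4$ and $s_i\le1$, the integral of $\Psi$ over the remaining $\xi_I$ is negligible.

A block now runs as follows. It \emph{opens} by inspecting all layers. If $\xi_I$ is good, then for each $i$, with probability $\sigma e_i\E[\omega_i\mid\xi_I]$, it redraws all layers with bias $\omega_i$ and goes to level $i$. In all other cases it ends at once. In each step at level $i$, the block \emph{closes} with probability $e_i/(1+e_i)$: it inspects and redraws all layers, and ends. Otherwise it makes a move, chosen in proportion to the weights. From any state, the number of remaining steps has a geometric tail with mean $O(n)$.

\medskip\noindent
$\delta)$ \emph{Equilibrium.} We prove the following for a block started from the empty register.

\smallskip
$(**)$ Up to negligible errors, its final state is equivalent to the empty register, and the expected number of times it makes any given move is $\sigma$ times the $\pi$-mean of the weight of that move.
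\smallskip

Let $\nu$ be the following measure on pairs (level, state of the register). At level $i$ there are cells exactly on $R$ and exactly in layers $0,\ldots,i$, and their counts have density $\sigma(1+e_i)\omega_i$ with respect to $\pi$. In one step from $\nu$, each move is made with density $\sigma$ times its weight.

The weight of a free or paid move depends only on the cells that get top priority. These cells survive and arrive at the ends of their links. All other cells, including those born in the inspection, have independent Poisson counts. Those left outside $R$ can be deleted by $(*)$, and so can the top layer after a descent. The moves therefore produce the following densities with respect to $\pi$, each multiplied by $\sigma$.
\begin{center}
\begin{tabular}{l@{\qquad}l}
free move $x$ at level $i$ & $(\bar\rho_i^x)_+$\\
ascent to level $i$ & $\sum_x\E[\bar s_{i-1}^x\mid\xi_i]$\\
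descent to level $i$ & $\sum_xs_i^x$\\
paid move $v$ & $c(v)\xi_0(v^*)/K$, or $c(v)/n$ if $v^*=v_0$\\
planting $v$ (by $P3$) & $\xi_0(v^*)/(nK)$, or $1/n^2$ if $v^*=v_0$\\
idle move & $1$
\end{tabular}
\end{center}
By (\ref{flow}), the densities arriving at level $0$ sum to (\ref{w0}). Those arriving at level $i$, $0<i<I$, sum to (\ref{wi}). At level $I$ the sum differs from $\omega_I$ by $\sum_x(\bar s_I^x-s_I^x)$, which has negligible mass.

Now add the opening of the empty register. By $(*)$ it contributes the density $\sigma e_i\omega_i$ at level $i$, up to a negligible error. So the opening and one step from $\nu$ together reproduce $\nu$. Iterate this identity. Because of the geometric tail, the remainder tends to zero and the errors grow only by a factor $O(n)$. Hence the occupation measure of the block is equivalent to $\nu$, up to a negligible error. This gives the expected numbers of moves.

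It also shows that the closings have total density $\sigma\sum_ie_i\omega_i$, which becomes $\Psi$ after the final redraw. The immediate endings have density $1-\Psi$. So the final state is equivalent to $\pi$, and by $(*)$ to the empty register. This proves $(**)$.

Up to negligible errors, we obtain three consequences. A block makes $\kappa$ plantings on average. It delivers at least $\kappa$ marks on average, by (\ref{flow}) for $z=v_0$, since each paid move or planting with $v^*=v_0$ delivers a mark. Finally, since $\sum_i\E(\rho_i^x)_+\le3b$, the expected length of its word is at most
\begin{equation}\label{len}
\kappa\,(\varepsilon n+C(R))<2\sigma .
\end{equation}

\medskip\noindent
$\epsilon)$ \emph{Many registers.} We first choose a time scale at which the rank decreases slowly. Let $r(t)$ be the least rank of a word of length at most $t$. For an integer $d$ put
\[
\lambda_d=\frac{\varepsilon\kappa n^2}{2^{d+1}},\qquad
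\Delta_d=\sum_{k\ge0}2^{-k/4}\bigl(r(2^k\lambda_d)-r(2^{k+1}\lambda_d)\bigr).
\]
By telescoping, $\sum_d\Delta_d\le7n$. The sum of $1/d$ over $\sqrt{\log n}\le d\le\frac12\log n$ tends to infinity. So we can fix $d$ in this range with $d\Delta_d=o(n)$. Let $u_0$ be a word of length at most $\lambda_d$ and rank $r(\lambda_d)$. For every word $w$,
\begin{equation}\label{drop}
|Qu_0\setminus Qwu_0|\le r(\lambda_d)-r(|wu_0|)\le\Delta_d\,(|wu_0|/\lambda_d)^{1/4}.
\end{equation}
Put
\[
B=\lfloor n/2^d\rfloor,\qquad B'=\lfloor B/\log^2n\rfloor,\qquad N=\lceil d/\theta^2\rceil B .
\]
Then $|u_0|\le\varepsilon\sigma B$, and $B\log^Cn=o(n)$ for every $C$.

Take $N$ registers, initially empty. Their control sets are drawn independently from a distribution to be chosen below. A \emph{random block} is a block of a uniformly chosen register. Its words are applied to all registers. Let $W_k$ be the word of the first $k$ random blocks from this initial state.

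Consider any sequence of polynomially many random blocks and fixed words. After the first block only one register is nonempty, and all that follows is an observer of that register. By $(**)$, deleting the first block changes the law of all later observations negligibly. Repeat this argument. We find that \emph{at every boundary between blocks, the registers are jointly equivalent to empty ones}, up to a negligible error. This holds even for observers that apply different words to different registers. In particular, the averages found in $\delta)$ apply to every block.

We also need a conditional form of this fact. Let $\varphi\in[0,1]$ be a function of the words of the next $k\le N$ random blocks, and let $\varphi_0$ be its mean from the initial state. Then at every boundary,
\begin{equation}\label{cond}
\E\bigl(\varphi_0-\theta-\E[\varphi\mid\text{past}]\bigr)_+\le e^{-2\theta^2\lfloor N/k\rfloor}+\text{negligible}.
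\end{equation}
To prove this, draw $\lfloor N/k\rfloor$ sequences of $k$ registers as follows. Draw their patterns of repetitions independently, each as for a uniform sequence. Then name all the registers needed by one uniformly random injection. Each sequence is uniform, and no two of them share a register. Run each sequence on its own registers only. From the initial state, the resulting values of $\varphi$ are independent with mean $\varphi_0$. By the joint equivalence, the same holds at our boundary, up to a negligible error. Given the past, their average has mean $\E[\varphi\mid\text{past}]$. Now $P5$ and Jensen's inequality give (\ref{cond}).

It remains to choose the control sets. Define
\begin{align*}
g(v)&=\frac1B\sum_{k=1}^{B}\Pr(W_ku\text{ isolates }v),\\
f(v)&=\frac1{B'}\sum_{j=1}^{B'}\E\bigl[\mathbf 1(W_j\text{ isolates }v)\,g(vW_j)\bigr].
\end{align*}
Given a vector $f'\in[0,1]^Q$, draw each control set as $\{v:f'(v)\ge\tau\}$, with $\tau$ uniform in $[4\theta,8\theta]$. The resulting $f\in[0,1]^Q$ depends continuously on $f'$. By Brouwer's theorem we may choose $f'=f$. All control sets are then contained in
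\[
R^\circ=\{v:f(v)\ge4\theta\}.
\]
We claim that each control set $R$ satisfies
\begin{equation}\label{size}
|Q\setminus R|\le(2h+4\varepsilon)n .
\end{equation}

By $P2$, (\ref{stab}) and (\ref{len}), we have $\sum_vg(v)\ge(1-2h)n-o(n)$. Let $G=\{v:g(v)\ge\varepsilon\}$. Run $2B'$ random blocks. For $0\le t<B'$, call $(t,v)$ \emph{transient} if
\begin{itemize}
\item $v\in G$,
\item the word of blocks $t+1,\ldots,t+B'$ isolates $v$, and
\item the image of $v$ lies in $G$ after fewer than $\varepsilon B'$ of these blocks.
\end{itemize}
Group the transient pairs by their image after block $B'$. By isolation, all pairs in a group lie on the trajectory of its earliest pair. So a group has at most $\varepsilon B'+1$ members, and there are at most $n$ groups. The expected number of transient pairs is the same for every $t$, up to a negligible error. Hence for $t=0$ it is at most $\varepsilon n+o(n)$.

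For $v\in G$, let $q(v)$ be the probability that $W_{B'}$ isolates $v$ and $(0,v)$ is not transient. Put $q=0$ outside $G$. Since $g(v)\le B'/B+\Pr(W_{B'}\text{ isolates }v)$, we get
\[
\sum_vq(v)\ge(1-2h-2\varepsilon)n-o(n).
\]
So $q(v)<\varepsilon$ for at most $(2h+4\varepsilon)n$ classes. Every other class has $f(v)\ge\varepsilon^2q(v)\ge8\theta$, and lies in every control set. This proves (\ref{size}).

\medskip\noindent
$\zeta)$ \emph{Counting births.} A \emph{period} consists of the word $u_0$ followed by $B$ random blocks. Our random schedule $W$ consists of $\Pi=\lceil\log^8n\rceil$ periods. Up to a negligible error, its expected number of plantings is
\[
H=\kappa\Pi B=o(n).
\]
We show that the expected number of marks created at births is at most $(\varepsilon+o(1))H$.

Fix a layer $i$. A birth in it creates at most $K_i/n$ marks on average. Number the periods from $0$, and call the beginnings of periods $0,64^i,2\cdot64^i,\ldots$ \emph{checkpoints}. At a given moment, a class is \emph{old} if it lies in $Qw$, where $w$ is the word applied since the last checkpoint. Otherwise it is \emph{young}.

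\smallskip
\emph{Births at old classes.} Trace such a birth back along a trajectory to the earliest possible checkpoint. Record this checkpoint, and the class that the trajectory occupies after the copy of $u_0$ that begins there. Two births in layer $i$ of one register have different records, since they lie on different trajectories.

At the first checkpoint there are at most $n$ possible records. At a later checkpoint the recorded class lies in $Qu_0\setminus Qwu_0$, where $w$ is the word applied since the previous checkpoint. By (\ref{len}), $\E|wu_0|=O(64^i\lambda_d)$. By (\ref{drop}) and Jensen's inequality, this set has expected size $O(8^{i/2}\Delta_d)$. Summing over registers and layers, the expected number of marks born at old classes is at most
\[
N\sum_{i=0}^I\frac{K_i}n\Bigl(n+\frac{\Pi}{64^i}\,O(8^{i/2}\Delta_d)\Bigr)
=O(B\log^7n)+O\Bigl(\Pi B\,\frac{d\Delta_d}n\Bigr)=o(H).
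\]

\smallskip
\emph{Births at young classes.} Fix a period, and number its block boundaries $0,\ldots,B$. For this estimate only, continue the period by $2B$ further random blocks, with no copy of $u_0$ and no new checkpoint. Let $w_t$ be the word from the last checkpoint to boundary $t$, and let $w(t,t']$ be the word between two boundaries. By (\ref{len}),
\[
\E|w_{3B}|\le9\cdot64^i\sigma B .
\]

For $t=0,\ldots,B$ in turn, call $(t,v)$ a \emph{vacancy} if $v\in R^\circ\setminus Qw_t$ and $v$ is not the image of an earlier vacancy. Let $Z$ be the number of vacancies. We bound $\E Z$ by counting in two ways. Let $S$ be the number of quadruples $(t,v,j,k)$, with $1\le j\le B'$ and $1\le k\le B$, such that
\begin{itemize}
\item $(t,v)$ is a vacancy,
\item $w(t,t+j]$ isolates $v$, with image $z$, and
\item $w(t+j,t+j+k]\,u$ isolates $z$.
\end{itemize}
Two different vacancies that are both isolated up to a common moment have different images there. Otherwise the later one would be the image of the earlier one.

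For the upper bound, fix $j$ and $t'=t+j+k\le3B$. The word $w(t,t']u$ isolates $v$, and $v\notin Qw_t$. So the image of $v$ lies in $Qu\setminus Qw_{t'}u$. These images are distinct, and (\ref{stab}) gives
\[
\E S\le3BB'\,\frac{\E|w_{3B}|}{\varepsilon n}\le BB'\cdot\frac{27\cdot64^i\kappa B}{\varepsilon}.
\]

For the lower bound, first condition on the past at boundary $t+j$. By (\ref{cond}), the expected number of suitable $k$ is at least $B(g(z)-\theta-D_{t+j,z})$, where the errors $D_{t+j,z}\ge0$ have mean at most $4^{-d}$ plus a negligible term. Each pair $(t+j,z)$ is used by at most one vacancy, and there are at most $2Bn$ such pairs.

Next condition on the past at boundary $t$. By (\ref{cond}), the conditional mean of the sum of $g(z)$ over the suitable $j$ is at least $B'(f(v)-\theta)$, less an error. This error has negligible mean, since $N/B'\ge\log^2n$. As $f(v)\ge4\theta$, we obtain
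\[
\E S\ge2\theta BB'\,\E Z-2B^2n\,4^{-d}-o(1).
\]
We have $(B/B')\,n4^{-d}=o(B)$. Comparing the two bounds therefore gives
\begin{equation}\label{vac}
\E Z\le\frac{14\cdot64^i\kappa B}{\theta\varepsilon}.
\end{equation}

Now consider the births of layer $i$ at young classes during the period. Each block involves one register, so it has at most $Z$ such births that are vacancies or images of earlier vacancies. This covers the births at its opening and closing inspections. Every other birth occurs on arrival at a level at least $i$. With conditional probability at least $e_i/2$ the block closes in the next step, and then this birth becomes a new vacancy. Hence the expected number of births at young classes is at most
\[
(B+2/e_i)\,\E Z\le3\,\E Z/e_i ,
\]
where we used $Be_I=o(1)$. By (\ref{vac}), the expected number of marks that they create, over all layers and periods, is at most
\[
\Pi\sum_{i\ge0}\frac{8^iK}{n}\cdot\frac{18\sigma}{8^{4i}}\cdot\frac{14\cdot64^i\kappa B}{\theta\varepsilon}
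=\frac{288K\kappa}{\theta\varepsilon}\,H=\varepsilon H .
\]

\medskip\noindent
$\eta)$ \emph{The effect on $T$.} Every delivered mark was either planted or created at a birth. By $\delta)$, on average at least as many marks are delivered as are planted, up to a negligible error. So by $\zeta)$, the number $U$ of planted marks that are not delivered satisfies $\E U\le(\varepsilon+o(1))H$.

Place one object in each class of $T$, and apply $W$. A planting $v$ \emph{selects} the objects that are in class $v$ just before it. For this purpose, treat objects already in $v_0$ as if they were in one fixed class of $Q$. Given the past and the fact that a planting occurs, $v$ is uniform on $Q$. So each object is selected $(1-o(1))H/n$ times on average.

Because of the idle move, one step selects a given object with probability at most $1/n^2$. After any history, the expected number of remaining steps is $O(n\Pi B)=o(n^2)$. So the expected number of selections after the first one is $o(1)$, given that a first one occurs. Hence each object is selected with probability $(1-o(1))H/n$.

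A planted mark follows the objects that it selected until it is delivered or discarded. The selected objects that end outside $v_0$ thus occupy at most $U$ classes. Therefore
\[
\E\,(|T|-|TW|)\ge(y-\varepsilon-o(1))H>(y-2\varepsilon)H .
\]
On the other hand, (\ref{cost}) and (\ref{size}) give $C(R)\le(2h(1-h)+5\varepsilon+o(1))n$ for every control set. With (\ref{len}) and $|u_0|\le\varepsilon\sigma B$, this yields
\[
\E|W|\le(2h(1-h)+7\varepsilon+o(1))\,nH<(2h(1-h)+8\varepsilon)\,nH .
\]
So some outcome $w$ of $W$ satisfies
\[
(y-2\varepsilon)|w|<(2h(1-h)+8\varepsilon)\,n\,(|T|-|Tw|).
\]
This word has the required properties. \qed
\end{proof}

We now combine Theorem \ref{rate} with the one-class bound $P1$.

\begin{theorem}\label{main}
Fix the number $m$ of classifiers.
\begin{itemize}
\item[(a)] $L(n,m)\le0.49\,n^2$ for all sufficiently large $n$.
\item[(b)] Fix $t>0$ and $0<h_0\le1/2$. If every word of length at most $tn^2$ has rank at least $(1-h_0)n$, then the clearing time is at most
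\[
\Bigl(2h_0\ln\frac{e}{2h_0}+o(1)\Bigr)n^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix a small $\varepsilon$, and let $u$ be a minimizer as in Theorem \ref{rate}, with $|Qu|=(1-h)n$. Apply $u$, which has length at most $\varepsilon n^2$. If $h>1/2$, then $P1$ finishes the process in $(3/8+o(1))n^2$ further stages.

Let $h\le1/2$, and put $a=2h(1-h)$. At each current set use the better of $P1$ and Theorem \ref{rate}. Both bounds on the cost per emptied class increase as the set shrinks. So the $k$-th remaining class may be charged the bound for $|T|=k$. For $y\ge\sqrt\varepsilon$ and $a/y\le1$ we have
\[
\frac{a+8\varepsilon}{y-2\varepsilon}\le\frac ay+20\sqrt\varepsilon .
\]
Hence the clearing time is at most $(\Phi(h)+22\sqrt\varepsilon+o(1))n^2$, where
\[
\Phi(h)=\int_0^{1-h}\min\Bigl(1-y,\frac ay\Bigr)dy .
\]

For (b), take $\varepsilon\le t$. Then $h\le h_0$, and
\[
\Phi(h)\le\int_0^1\min\Bigl(1,\frac{2h_0}y\Bigr)dy=2h_0\ln\frac e{2h_0}.
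\]
Since $\varepsilon$ is arbitrary, (b) follows.

For (a), we always have $1/2-\Phi(h)\ge h^2/2$. This exceeds $0.01005$ for $h\ge0.142$. For smaller $h$ put $z=\sqrt{1/4-a}$. Then $1/2+z\le1-h$, and by the convexity of $1/y$,
\[
\frac12-\Phi(h)=\frac{h^2}2+\int_{1/2-z}^{1/2+z}\frac{z^2-(y-\frac12)^2}{y}\,dy\ge\frac{h^2}2+\frac83z^3 .
\]
The first term increases with $h$ and the second decreases. Their values at the appropriate endpoints give the following lower bounds.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
range of $h$ & $h^2/2$ & $8z^3/3$\\ \hline
$[0,\,0.07]$ & $0$ & $0.11$\\
$[0.07,\,0.132]$ & $0.00245$ & $0.00802$\\
$[0.132,\,0.142]$ & $0.00871$ & $0.00134$
\end{tabular}
\end{center}
Thus $\Phi(h)\le0.48995$ for all $h\le1/2$. Taking $\varepsilon$ small enough proves (a). \qed
\end{proof}

Part (b) is optimal apart from the factor $2\ln(e/(2h_0))$. This is shown by the tail construction behind $T2$, in the following simple form. Take a cycle $0,\ldots,n-k-1$ and a tail $p_1,\ldots,p_k$. The classifier $A_1$ rotates the cycle and advances the tail, sending $p_k$ to $v_0$. The classifier $A_2$ sends $0$ to $p_1$, sends the whole tail to $0$, and fixes the other classes.

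After the first use of $A_2$, at least $n-k$ classes are occupied. From then on at most one occupied class is in the tail, no occupied classes merge, and each delivery needs $k$ stages of its own. So every word $w$ has rank at least $n-k-|w|/k$. For $k=\lfloor hn\rfloor$ with $0<h<h_0$, the hypothesis of (b) holds for some $t>0$, and the clearing time is at least $(h(1-h)-o(1))n^2$.

\section{Conclusion}

The transition graph of a family of classifiers decides whether a population can be brought to the target class. The worst-case time that this takes also depends on the number of classifiers, already in its leading term. With a bounded number of them, objects in classes that do not merge can share almost all stages of their routes. Quadratic delay then requires a linear number of classes that can be emptied quickly. Those classes are themselves a saving, and this brings the worst case below Rystsov's bound.

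For every fixed $m\ge2$, the ratio $L(n,m)/n^2$ now lies asymptotically between $1/4$ and $0.49$. Our argument loses in two places. It may pay for both classes of a pair that merges, and it plants marks without regard to which classes are still occupied. The exact constant, and the bound $7/16$ conjectured in [13] for two classifiers, remain open.

\end{document}
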